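# Exact Markov representations in the SPDE approach with bivariate splines

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPDE approach approximates a Matérn field of integer order $\alpha$ by a spline of degree $d$ with Gaussian weights. For $\alpha\ge2$ the precision matrix of the weights involves the inverse mass matrix, and sparsity is normally obtained by a second approximation such as mass lumping. We show that this second approximation is unnecessary. If $d\ge9\alpha-2$, then on every triangulation the same spline space has a locally supported basis in which the Galerkin field is exactly a Gaussian Markov random field. Two weights interact only when they belong to a common triangle, and the basis does not depend on the range or the variance. The threshold has the right order in $\alpha$, because such a basis can fail to exist when $d<(\alpha+1)/2$. For every $d\ge1$ and every $\alpha$, we obtain the same exactness and locality with explicit auxiliary variables. The results extend to non-stationary fields and to rational approximations of fractional order.

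## 1 Introduction

Gaussian fields (GFs) with Matérn covariance are a standard model for spatial dependence, but their dense covariance matrices make inference expensive. On $\mathbb R^2$, a Matérn field with smoothness $\nu=\alpha-1$ solves the stochastic partial differential equation (SPDE)
$$(\kappa^2-\Delta)^{\alpha/2}(\tau x)=W,\qquad \kappa,\tau>0,\tag{1}$$
where $W$ is white noise (Whittle, 1963). Lindgren et al. (2011) discretised (1) with linear finite elements and approximated the weights by a Gaussian Markov random field (GMRF). Liu, Guillas and Lai (2015) extended the construction to continuous splines of any degree $d$. For integer $\alpha$, their Theorem 1 gives the precision matrix of the Galerkin weights, which can be written as
$$\mathbf Q_\alpha=\tau^2\mathbf A(\mathbf M^{-1}\mathbf A)^{\alpha-1},\qquad \mathbf A=\kappa^2\mathbf M+\mathbf K,\tag{2}$$
with mass matrix $\mathbf M$ and stiffness matrix $\mathbf K$. When $\alpha\ge2$ this matrix is in general dense. They therefore lump the mass matrix, and bound the resulting error by a multiple of $h^2$, where $h$ is the mesh size.

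Later work has kept this division between an accurate model and a sparse one. Cox and Kirchner (2020) analysed the Galerkin field without lumping. Almeida-Sousa et al. (2026) analysed the lumped field, and the additional term in their Theorem 3.5 is $h^\eta$ with $\eta<2$. Nambirajan (2026) studied diagonal mass matrices through discrete exterior calculus. The review by Lindgren et al. (2022) advises against lumping for bases of higher order.

Alternatives include wavelets on regular grids (Bolin and Lindgren, 2013), enriched elements (Cohen et al., 2001), approximate dual bases (Hiemstra et al., 2023) and sparse approximate inverses (Krzysik et al., 2026). Used in (2), each of these changes the space or the distribution. Croci et al. (2018) sample the Galerkin field exactly by factorising element mass matrices, but this does not provide a sparse precision matrix. Bolin et al. (2023) give exact Markov representations on metric graphs, which are one-dimensional.

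In this paper we keep both the spline space and the distribution (2), and still obtain a sparse precision matrix. The main step is the construction of a local basis whose iterated discrete Laplacians are also local. To our knowledge no such basis was known.

Some of our tools are classical. The flux variables come from hybridisation (Arnold and Brezzi, 1985), and for $\alpha=2$ they hybridise the method of Ciarlet and Raviart (1974). The penalty in Theorem 2 is an exact augmented Lagrangian in the sense of Di Pillo and Grippo (1979); see also Bramble and Pasciak (1988). Brubeck et al. (2025), among others, adjust basis functions inside elements to decouple blocks of the stiffness matrix.

Section 2 states the representations, the lower bound and the extensions. Section 3 compares the exact representations with the lumped and least squares solutions, and Section 4 discusses what remains open. The Appendix contains the proofs.

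## 2 Exact Markov representations using bivariate splines

### 2.1 B-form splines and the discrete Laplacian

Let $\triangle$ be a triangulation of a bounded polygonal domain $\Omega$, with $n_\triangle$ triangles and longest edge $|\triangle|$. Let $\mathcal P_d$ be the polynomials of degree at most $d$. The space $S_d^0(\triangle)$ consists of the continuous functions that belong to $\mathcal P_d$ on each triangle. We write $m$ for its dimension and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product.

The domain points of $T=\langle\mathbf v_1,\mathbf v_2,\mathbf v_3\rangle$ are the points $(i\mathbf v_1+j\mathbf v_2+l\mathbf v_3)/d$ with $i+j+l=d$. Each domain point $\xi$ of $T$ carries a Bernstein polynomial. Joining the Bernstein polynomials at $\xi$ over the triangles that contain $\xi$ gives a spline $\psi_\xi$, and these splines form the B-form basis of $S_d^0(\triangle)$ (Lai and Schumaker, 2007). The Galerkin field, with Neumann boundary conditions, is
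$$x_\triangle=\sum_\xi w_\xi\psi_\xi,\qquad \mathbf w\sim N(\mathbf 0,\mathbf Q_\alpha^{-1}).$$

Let $\mathbf M_0$ and $\mathbf K_0$ be the block diagonal matrices formed from the element mass and stiffness matrices $\mathbf M_T$ and $\mathbf K_T$. Their rows are indexed by the $m_0=n_\triangle\binom{d+2}2$ pairs $(T,\xi)$ with $\xi\in T$. Let $\mathbf C$ copy the coefficient at $\xi$ to each pair $(T,\xi)$. Then $\mathbf M=\mathbf C'\mathbf M_0\mathbf C$ and $\mathbf K=\mathbf C'\mathbf K_0\mathbf C$.

For each $\xi$, list the triangles containing $\xi$ in their order around it. For each consecutive pair $T,T'$ in the list, form the vector with entry $1$ at $(T,\xi)$, entry $-1$ at $(T',\xi)$, and zeros elsewhere. These $m_0-m$ vectors are a basis of $\ker\mathbf C'$, and we take them as the columns of $\mathbf H$.

A *patch* is a non-empty set of triangles with a common vertex. The patch of a coefficient at $\xi$ is the set of triangles containing $\xi$. The patch of a variable that multiplies a column of $\mathbf H$ is the corresponding pair $\{T,T'\}$.

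The discrete Laplacian $D$ on $S_d^0(\triangle)$ is defined by
$$\langle Du,v\rangle=\langle\nabla u,\nabla v\rangle\quad\text{for all }v\in S_d^0(\triangle).$$
Its matrix is $\mathbf M^{-1}\mathbf K$. By (2), the density of $x_\triangle$ on $S_d^0(\triangle)$ is proportional to
$$\exp\{-\tfrac12\tau^2\langle v,(\kappa^2+D)^\alpha v\rangle\}.\tag{3}$$

### 2.2 SPDE modelling without mass lumping

A *nearest neighbour representation* of $x_\triangle$ of size $N$ consists of splines $\phi_1,\dots,\phi_N\in S_d^0(\triangle)$, patches $\omega_1,\dots,\omega_N$, and a Gaussian vector $\mathbf z\sim N(\mathbf 0,\widehat{\mathbf Q}^{-1})$ with $\widehat{\mathbf Q}$ positive definite, such that

1. $\sum_i z_i\phi_i$ has the same distribution as $x_\triangle$;
2. $\phi_i$ is zero on every triangle outside $\omega_i$;
3. $\widehat{\mathbf Q}_{il}=0$ unless $\omega_i$ and $\omega_l$ share a triangle.

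Necessarily $N\ge m$, and $N=m$ means that the $\phi_i$ form a basis. A variable with $\phi_i=0$ is auxiliary. The third condition is the sparsity rule of the mass matrix. It is preserved by conditioning on point observations with independent Gaussian errors.

**Theorem 1.** *Let $k\ge1$ and $d\ge18k-2$, and let $\triangle$ be any triangulation.*

*(1) There are a basis $\phi_1,\dots,\phi_m$ of $S_d^0(\triangle)$ and patches $\omega_1,\dots,\omega_m$, depending only on $\triangle$, $d$ and $k$, such that $\phi_i,D\phi_i,\dots,D^k\phi_i$ all vanish outside $\omega_i$. Each triangle lies in at most $\frac43\binom{d+2}2$ of these patches.*

*(2) For every integer $1\le\alpha\le2k+1$ and all $\kappa,\tau>0$, the weights of $x_\triangle$ in this basis have precision matrix*
$$\widehat{\mathbf Q}_\alpha=\tau^2\sum_{n=0}^\alpha\binom\alpha n\kappa^{2(\alpha-n)}\mathbf G_n,$$
*where, for $0\le j\le k$,*
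$$(\mathbf G_{2j})_{il}=\langle D^j\phi_i,D^j\phi_l\rangle,\qquad (\mathbf G_{2j+1})_{il}=\langle\nabla D^j\phi_i,\nabla D^j\phi_l\rangle .$$

*In particular, $x_\triangle$ has a nearest neighbour representation of size $m$ whenever $d\ge9\alpha-2$.*

There is no condition on the shapes or sizes of the triangles. The basis is computed from one linear system on each triangle, and the matrices $\mathbf G_n$ are assembled once for all values of $\kappa$ and $\tau$.

For lower degrees we use auxiliary variables. Put $\mathbf A_0=\kappa^2\mathbf M_0+\mathbf K_0$ and $|\mathbf g|_*^2=\mathbf g'\mathbf M_0^{-1}\mathbf g$. Let $\Lambda$ be the largest eigenvalue of $\mathbf M_0^{-1}\mathbf A_0$, which can be found triangle by triangle.

**Theorem 2.** *Let $d\ge1$ and $\alpha\ge2$, and let $\triangle$ be any triangulation. For $\mathbf u_0,\dots,\mathbf u_{\alpha-1}\in\mathbb R^m$ and $\mathbf s_1,\dots,\mathbf s_{\alpha-1}\in\mathbb R^{m_0-m}$ define*
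$$\begin{aligned}\mathcal E={}&\sum_{i=0}^{\alpha-1}\mathbf u_i'\mathbf A\mathbf u_{\alpha-1-i}-\sum_{i=1}^{\alpha-1}\mathbf u_i'\mathbf M\mathbf u_{\alpha-i}\\&+\alpha\sum_{j=1}^{\alpha-1}\Lambda^{\alpha-2j}\,\big|\mathbf A_0\mathbf C\mathbf u_{j-1}-\mathbf M_0\mathbf C\mathbf u_j-\mathbf H\mathbf s_j\big|_*^2 .\end{aligned}$$
*This quadratic form is positive definite. Under the density proportional to $\exp(-\tau^2\mathcal E/2)$, the vector $\mathbf u_0$ has precision matrix exactly $\mathbf Q_\alpha$. After the coefficients of $\mathbf u_1,\dots,\mathbf u_{\alpha-1}$ interior to triangles are integrated out, this gives a nearest neighbour representation of size $m+3d(\alpha-1)n_\triangle$.*

*For $\alpha=2$, the simpler form $\mathcal E=|\mathbf A_0\mathbf C\mathbf u_0-\mathbf H\mathbf s_1|_*^2$ gives a nearest neighbour representation of size $m_0$.*

Since $m\ge d^2n_\triangle/2$, the number of auxiliary variables is at most $6(\alpha-1)m/d$. The next result shows that a degree of order $\alpha$ is needed to remove them.

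**Theorem 3.** *For all integers $d,\alpha\ge1$ there is a triangulation of a rectangle, cut into two halves by a single edge $\Gamma$, for which the following statements hold for all $\kappa,\tau>0$.*

*(1) In every nearest neighbour representation of $x_\triangle$, at least $\alpha(d+1)$ of the patches contain triangles from both halves.*

*(2) If $d<(\alpha+1)/2$, there is no nearest neighbour representation of size $m$.*

*The triangles can be taken congruent and arbitrarily close to right isosceles.*

On this triangulation the basis constructed for Theorem 1 has exactly $(2k+1)(d+1)$ patches crossing $\Gamma$. It therefore attains the bound in (1) when $\alpha=2k+1$. The simpler form in Theorem 2 attains the bound for $\alpha=2$ and every $d$.

### 2.3 Approximation properties

The representations in Theorems 1 and 2 have the distribution of $x_\triangle$. Every error bound for that distribution therefore holds for them with the same constant, and the same is true of likelihoods and predictions.

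The new basis is also stable under refinement. We call $\triangle$ *$\beta$-quasi-uniform* if $|\triangle|$ is at most $\beta$ times the inradius of each triangle.

**Proposition 1.** *If $\triangle$ is $\beta$-quasi-uniform, the basis in Theorem 1 can be chosen so that*
$$c_1|\triangle|\,|\mathbf z|\le\Big\|\sum_iz_i\phi_i\Big\|_{L^2}\le c_2|\triangle|\,|\mathbf z|\qquad\text{for all }\mathbf z\in\mathbb R^m.$$
*The condition number of $\widehat{\mathbf Q}_\alpha$ is then at most $c_3(1+\kappa^{-2}|\triangle|^{-2})^\alpha$. The positive constants $c_1,c_2,c_3$ depend only on $d$, $k$ and $\beta$.*

For non-integer $\alpha$, Bolin and Kirchner (2020) and Bolin et al. (2024) approximate the covariance operator by a rational function $p(D)q(D)^{-1}$. Theorem 1 covers these fields too. Suppose that $p$ and $q$ are positive on the spectrum of $D$, with $\deg p\le k$ and $\deg p+\deg q\le2k+1$. The splines $p(D)\phi_i$ then form a basis and vanish outside $\omega_i$. In this basis the precision matrix has entries $\langle\phi_i,(pq)(D)\phi_l\rangle$, so it is a linear combination of $\mathbf G_0,\dots,\mathbf G_{2k+1}$. The rational approximation is thus a single nearest neighbour GMRF with $m$ weights.

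### 2.4 Non-stationary fields

Replace $\kappa^2-\Delta$ by $\kappa^2(\mathbf u)-\nabla\cdot\boldsymbol\Theta(\mathbf u)\nabla$, where $\kappa^2$ and the symmetric matrix $\boldsymbol\Theta$ are bounded and uniformly positive. Let $\mathbf A_0$ contain the element matrices of this operator, and put $\mathbf A=\mathbf C'\mathbf A_0\mathbf C$. Theorem 2 and its proof are unchanged.

If the coefficients are constant on each triangle, Theorem 1(1) holds with $L=\mathbf M^{-1}\mathbf A$ in place of $D$. Indeed, an affine change of variables and a shift of $\mu$ reduce the local problem to Lemma 3 in the Appendix, which holds on every triangle. The precision matrix $[\tau^2\langle\phi_i,L^\alpha\phi_l\rangle]$ again follows the nearest neighbour rule for $\alpha\le2k+1$, although the basis now depends on the coefficients.

A varying $\tau$, discretised by a diagonal scaling of the B-coefficients, changes no supports and can be included in both constructions.

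## 3 Comparison with the lumped and least squares solutions

For $\alpha=2$, Liu, Guillas and Lai (2015) provide two sparse models. The lumped model analysed in their Proposition 2 has precision $\tau^2\mathbf A\tilde{\mathbf M}^{-1}\mathbf A$, where the diagonal matrix $\tilde{\mathbf M}$ contains the row sums of $\mathbf M$. The least squares model has precision
$$\mathbf Q_2^{LS}=\tau^2(\kappa^4\mathbf M+2\kappa^2\mathbf K+\mathbf R),$$
where $\mathbf R$ is assembled from products of Laplacians taken inside each triangle. We compare the models on a variance that is known in closed form.

Let $\Omega$ be a rectangle and $\tau=1$. Let $f$ be a Neumann eigenfunction of $-\Delta$ with unit $L^2$ norm and eigenvalue $\mu>0$, and put $\lambda=\kappa^2+\mu$. The solution of (1) satisfies $\operatorname{Var}\langle x,f\rangle=\lambda^{-\alpha}$. For a discrete model, let $\delta$ be its value of this variance minus $\lambda^{-\alpha}$.

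**Proposition 2.** *Fix $d\ge2$, and let $|\triangle|\to0$ through $\beta$-quasi-uniform triangulations.*

*(1) For the representations in Theorems 1 and 2, $\delta=O(|\triangle|^{2d})$.*

*(2) For the lumped model with $\alpha=2$, $\liminf\delta/|\triangle|^2>0$.*

*(3) For the least squares model, $\liminf\delta\ge(\lambda^2-\mu^2)^{-1}-\lambda^{-2}>0$.*

Part (1) is the usual Galerkin rate, which is now attained with a sparse precision matrix. Part (2) shows that raising the degree does not improve the order of the lumped model. Part (3) shows that $\mathbf Q_2^{LS}$, although it follows the nearest neighbour rule, is not consistent on $S_d^0(\triangle)$, so the convergence asserted for it in that paper does not hold. The reason is that $\mathbf R$ ignores jumps of the normal derivative across edges. The variables $\mathbf s_1$ in Theorem 2 account for these jumps.

## 4 Discussion

The density of the matrix (2) can be removed without changing the model. A change of local basis is enough when $d\ge9\alpha-2$, and auxiliary variables on the edges and vertices are enough for every $d$.

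The degree required by Theorem 1 is high: it is $d\ge16$ for $\alpha=2$ and $\alpha=3$. At the degrees commonly used in applications, Theorem 2 is the relevant result. We have determined the order of the degree threshold but not its constant. Counting the rows and columns of the matrix $\boldsymbol\Phi_T$ in Appendix A.3 shows that our construction needs $d\ge6k+3$, and it would be useful to know whether this is sufficient. We have not estimated how the constants in Proposition 1 grow with $d$, and we report no numerical experiments. An analogue of Theorem 1 on tetrahedra is also open.

## Appendix

### A.1 Preliminaries on polynomials over a triangle

Fix $T=\langle\mathbf v_1,\mathbf v_2,\mathbf v_3\rangle$ with barycentric coordinates $b_1,b_2,b_3$, and let $e_c$ be the edge opposite $\mathbf v_c$. The space
$$\mathcal B=b_1b_2b_3\mathcal P_{d-3}$$
consists of the elements of $\mathcal P_d$ that vanish on $\partial T$. It is spanned by the Bernstein polynomials at the interior domain points. A function *vanishes to order $r$* at a point if all its derivatives of order less than $r$ vanish there.

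For a chosen vertex $\mathbf v_c$, put $\rho=1-b_c$ and $t=(b_{c+1}-b_{c+2})/\rho$, with indices modulo 3. Then $T$ corresponds to $[0,1]\times[-1,1]$, and the area element is proportional to $\rho\,d\rho\,dt$. The edge $e_c$ is $\rho=1$, and the other two edges are $t=\pm1$.

Let $P_n$ be the Legendre polynomials. For $l\ge n$, the function $\rho^lP_n(t)$ is a polynomial, homogeneous of degree $l$ about $\mathbf v_c$. Each element of $\mathcal P_d$ has a unique expansion
$$\sum_{n=0}^d\rho^nf_n(\rho)P_n(t),\qquad \deg f_n\le d-n,\tag{4}$$
whose terms are orthogonal on $T$ (Dubiner, 1991).

We also use a standard fact. If a non-zero univariate polynomial is orthogonal on $(0,1)$, with a positive weight, to all polynomials of degree less than $r$, then it has at least $r$ distinct zeros in $(0,1)$.

**Lemma 1.** *Let $y\in\mathcal P_d$ vanish on an edge through $\mathbf v_c$. Then $y=0$ if either*

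*(a) $y\perp b_c\mathcal P_{d-1}$, or*

*(b) $y\perp\mathcal B$ and $f_0=f_1=0$ in the expansion (4) of $y$.*

*Proof.* Suppose $y\ne0$, and let $n$ be the smallest index with $f_n\ne0$. On the given edge $\sum_{l\ge n}(\pm\rho)^lf_l(\rho)=0$, so $f_n(0)=0$.

In case (a), test $y$ against $(1-\rho)\rho^nq(\rho)P_n(t)$ with $\deg q<d-n$. In case (b), replace $P_n$ by $P_n-P_{n-2}$, which vanishes at $t=\pm1$. In both cases $f_n$ is orthogonal to all such $q$ with weight $(1-\rho)\rho^{2n+1}$. It therefore has $d-n$ zeros in $(0,1)$ as well as the zero at $0$. This contradicts $\deg f_n\le d-n$. ∎

From here until the end of Appendix A.3, assume $k\ge1$ and $d\ge18k-2$. With $\partial_{\mathbf n}$ the outward normal derivative, define the traces
$$\gamma_{2j}p=(-\Delta)^jp|_{\partial T},\qquad \gamma_{2j+1}p=\partial_{\mathbf n}(-\Delta)^jp|_{\partial T}.$$
For an edge $e$ and $0\le r\le2k$, let $E_r(e)$ be the polynomials on $e$ of degree at most $d-r$ that vanish to order $4k+1-r$ at both ends. The following extension is of the kind used to construct supersplines (Lai and Schumaker, 2007).

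**Lemma 2.** *Given $g_r\in E_r(e)$ for $0\le r\le2k$, there is $p\in\mathcal P_d$ such that, for all these $r$, $\gamma_rp=g_r$ on $e$ and $\gamma_rp=0$ on the other two edges.*

*Proof.* Take $e=e_3$ and consider
$$p_r=b_3^r(b_1b_2)^{4k+1-r}q,\qquad q\in\mathcal P_{d-8k-2+r}.$$
This polynomial is divisible by $(b_1b_2)^{2k+1}$, so its traces of order at most $2k$ vanish on $e_1$ and $e_2$. It vanishes to order $4k+1$ at $\mathbf v_1$ and $\mathbf v_2$, so $\gamma_lp_r|_e\in E_l(e)$ for $0\le l\le2k$.

On $e$ we have $\gamma_lp_r=0$ for $l<r$, while $\gamma_rp_r$ is a non-zero multiple of $(b_1b_2)^{4k+1-r}q$. The latter ranges over all of $E_r(e)$. We can thus match $g_0,\dots,g_{2k}$ successively by a sum $p_0+\dots+p_{2k}$. ∎

### A.2 The local problem

**Lemma 3.** *Let $y(\mu)=\sum_{j=1}^k\mu^{j-1}y_j$ with $y_j\in\mathcal P_d$. If*
$$\langle\nabla y(\mu),\nabla v\rangle_T=\mu\langle y(\mu),v\rangle_T\qquad\text{for all }\mu\in\mathbb R,\ v\in\mathcal B,\tag{5}$$
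*then $y_1=\dots=y_k=0$.*

*Proof.* Put $y_0=y_{k+1}=0$. Condition (5) says that the functionals
$$\ell_j(p)=\langle\nabla y_{j+1},\nabla p\rangle_T-\langle y_j,p\rangle_T,\qquad 0\le j\le k,$$
vanish on $\mathcal B$. We call a sequence with this property a *chain*. We shall split the chain into six chains, one for each vertex and one for each edge direction, and show that each of them is zero.

*Step 1: conditions on the edges.* For $p\in\mathcal P_d$, the value $\ell_j(p)$ depends only on $\gamma_0p$, so we regard $\ell_j$ as a functional on traces. Green's formula gives
$$\langle y_j,p\rangle_T=\langle y_{j+1},-\Delta p\rangle_T+\langle y_{j+1},\gamma_1p\rangle_{\partial T}-\ell_j(\gamma_0p).$$
Iterating this identity, we obtain for $0\le i\le k$
$$\langle y_i,p\rangle_T=\sum_{j=i}^{k-1}\langle y_{j+1},\gamma_{2(j-i)+1}p\rangle_{\partial T}-\sum_{j=i}^k\ell_j(\gamma_{2(j-i)}p).\tag{6}$$
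For $i=0$ the left side is zero. Choosing $p$ by Lemma 2 with only one non-zero trace, we find for every edge $e$ that
$$y_{j+1}|_e\perp E_{2j+1}(e)\quad(0\le j<k),\qquad \ell_j=0\text{ on }E_{2j}(e)\quad(0\le j\le k).\tag{7}$$
Here elements of $E_{2j}(e)$ are extended by zero to $\partial T$.

*Step 2: six pieces.* Let $\mathcal I_c$ be the elements of $\mathcal P_d$ that vanish to order $4k-1$ at $\mathbf v_c$. Let $\mathcal J_c$ be those of degree at most $d-2k$ on every line parallel to $e_c$. The space $\mathcal J_c$ is closed under differentiation.

Suppose that $p$ lies in all six spaces and that $i\ge1$. On each edge, $\gamma_rp$ has degree at most $d-2k$ and vanishes to order $4k-1-r$ at both ends. It thus belongs to $E_{r+2i}(e)$ whenever $r+2i\le2k$. By (6) and (7), $\langle y_i,p\rangle_T=0$. Taking orthogonal complements in $\mathcal P_d$, we can write
$$y_i=\sum_{c=1}^3(y_i^c+\tilde y_i^c),\qquad y_i^c\in\mathcal I_c^\perp,\quad\tilde y_i^c\in\mathcal J_c^\perp.$$

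In the coordinates based at $\mathbf v_c$, the space $\mathcal I_c$ is spanned by the $\rho^lP_n(t)$ with $n\le l\le d$ and $l\ge4k-1$. The space $\mathcal J_c$ is spanned by those with $n\le l\le d$ and $n\le d-2k$. This gives the following properties.

**(I)** An element of $\mathcal I_c^\perp$ has $f_n=0$ for $n\ge4k-1$, and
$$\int_0^1\rho^{n+l}f_n(\rho)\,d\rho=0\qquad\text{for }4k\le l\le d+1.$$
On $e_c$ it has degree at most $4k-2$. On an edge through $\mathbf v_c$ it is orthogonal to every polynomial of degree at most $d$ that vanishes to order $4k$ at $\mathbf v_c$.

**(J)** An element of $\mathcal J_c^\perp$ has $f_n=0$ for $n\le d-2k$. On $e_c$ it is orthogonal to all polynomials of degree at most $d-2k$. It vanishes to order $d-2k+1$ at $\mathbf v_c$.

*Step 3: vanishing traces.* We claim that
$$y_i^c=0\text{ on }e_c,\qquad \tilde y_i^c=0\text{ on both edges through }\mathbf v_c.\tag{8}$$
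By symmetry it suffices to work on $e_3$, which we parametrise affinely by $\sigma\in[0,1]$. Let $E^*$ consist of the polynomials $\sigma^{4k}(1-\sigma)^{4k}q(\sigma)$ with $\deg q\le d-10k$. By (7), $y_i\perp E^*$ on $e_3$. By (I) and (J), the same holds for $y_i^1$, $y_i^2$ and $\tilde y_i^3$. Hence
$$g=(y_i^3+\tilde y_i^1+\tilde y_i^2)|_{e_3}$$
is orthogonal to $E^*$. Whether or not $g$ is zero, it has at least $d-10k+1\ge8k-1$ distinct zeros in $(0,1)$. By Rolle's theorem, $g^{(4k-1)}$ has at least $4k$.

Differentiating $4k-1$ times removes $y_i^3$. Put $d'=d-4k+1$ and expand $g^{(4k-1)}$ in the polynomials $\sigma^l(1-\sigma)^{d'-l}$. By (J), one of $\tilde y_i^1,\tilde y_i^2$ contributes only to the first $2k$ coefficients, and the other only to the last $2k$. These two sets of indices are disjoint.

Thus $g^{(4k-1)}/(1-\sigma)^{d'}$ is a polynomial in $\sigma/(1-\sigma)$ with at most $4k$ terms and at least $4k$ positive zeros. By Descartes' rule of signs, all its coefficients vanish. It follows that $\tilde y_i^1$ and $\tilde y_i^2$ each have degree at most $4k-2$ on $e_3$. Each also has a zero of order $d-2k+1>4k-2$, so both vanish on $e_3$. Finally, $g=y_i^3|_{e_3}$ has degree at most $4k-2$ and at least $8k-1$ zeros, so it vanishes. This proves (8).

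*Step 4: each piece is a chain.* Let $w=(w_1,\dots,w_k)$ be one of the six sequences $y^c,\tilde y^c$, and put $w_0=w_{k+1}=0$. For $v=b_1b_2b_3q$ with $q\in\mathcal P_{d-3}$, define
$$\ell_j^w(v)=\langle w_{j+1},-\Delta v\rangle_T+\langle w_{j+1},\partial_{\mathbf n}v\rangle_{\partial T}-\langle w_j,v\rangle_T .$$
The sum of these six functionals is $\ell_j(v)=0$. Regard $q$ as a form of degree $d-3$ on the projective plane.

- Let $w=y^c$, and let $q$ vanish to order $4k-1$ at $\mathbf v_c$. Then $v$ vanishes to order $4k+1$ there, so $v,\Delta v\in\mathcal I_c$. The boundary term is zero by (I) and (8). Hence $\ell_j^w(v)=0$.
- Let $w=\tilde y^c$, and let $q$ vanish to order $2k-1$ at the point at infinity of $e_c$. Then $q$ has degree at most $d-2k-2$ on lines parallel to $e_c$, so $v$ and its derivatives lie in $\mathcal J_c$. The boundary term is zero by (J) and (8). Hence $\ell_j^w(v)=0$.

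Each of the six functionals therefore depends only on a jet of $q$ at one of six distinct points. The six orders of vanishing add up to $18k-6\le d-3$.

These jets can be prescribed independently. To prescribe one jet and annihilate the others, choose a line through each of the other five points that misses the selected point. Take the product of the corresponding linear forms, each raised to the required order. This product is non-zero at the selected point, and the remaining degree is at least the order required there, so a further factor produces any given jet.

Since the six functionals sum to zero, each of them vanishes on $\mathcal B$. All six sequences are therefore chains.

*Step 5: the chains $\tilde y^c$.* The last non-zero member of a chain is orthogonal to $\mathcal B$. For $\tilde y^c$, such a member would satisfy the assumptions of Lemma 1(b), by (J) and (8). Hence $\tilde y^c=0$.

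*Step 6: the chains $y^c$.* Fix $\mu\in\mathbb R$ and put $Y=\sum_j\mu^{j-1}y_j^c$. Then $Y\in\mathcal I_c^\perp$, $Y=0$ on $e_c$, and $\Delta Y+\mu Y\perp\mathcal B$. Suppose $Y\ne0$. Let $n$ be the largest index with $f_n\ne0$ in the expansion (4) of $Y$, and write $f=f_n$. Then $n\le4k-2$ and $f(1)=0$.

Use Cartesian coordinates $(X,\eta\rho)$ with origin $\mathbf v_c$, where $\eta$ is the height of $T$ over $e_c$. As a polynomial in $X$, the function $Y$ has degree $n$, and its leading coefficient is a non-zero constant times $f(\rho)$. Since $\Delta=\partial_X^2+\eta^{-2}\partial_\rho^2$, the expansion (4) of $\Delta Y+\mu Y$ has no index above $n$, and its coefficient of index $n$ is $\eta^{-2}f''+\mu f$.

For $0\le l\le4k-2-n$, test $\Delta Y+\mu Y$ against
$$(1-\rho)\rho^{n+2+l}\{P_n(t)-P_{n+2}(t)\}\in\mathcal B.$$
With $g_l=(1-\rho)\rho^{2n+3+l}$, this gives
$$0=\int_0^1(\eta^{-2}f''+\mu f)g_l\,d\rho=\int_0^1f\,(\eta^{-2}g_l''+\mu g_l)\,d\rho .$$
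There are no boundary terms, because $f(1)=g_l(1)=g_l(0)=g_l'(0)=0$.

We have $\eta^{-2}g_l''+\mu g_l=\rho^{2n+1}q_l$, where $q_l$ has degree at most $l+3\le d-n$ and a zero of exact order $l$ at $0$. So $f$ is orthogonal to $q_0,\dots,q_{4k-2-n}$ with weight $\rho^{2n+1}$. By (I), it is also orthogonal with this weight to $\rho^l$ for $4k-1-n\le l\le d-n$. Together these polynomials span all polynomials of degree at most $d-n$. Hence $f=0$, a contradiction.

Thus $Y=0$ for every $\mu$, and $y^c=0$. All six pieces vanish, which proves the lemma. ∎

### A.3 Proofs of Theorem 1 and Proposition 1

Consider the linear system
$$\mathbf K_0\mathbf C\mathbf u_{j-1}-\mathbf M_0\mathbf C\mathbf u_j=\mathbf H\mathbf s_j,\qquad j=1,\dots,k.\tag{9}$$
The columns of $\mathbf H$ are a basis of $\ker\mathbf C'$. Therefore (9) holds exactly when $\mathbf u_j=(\mathbf M^{-1}\mathbf K)^j\mathbf u_0$ for all $j$ and the $\mathbf s_j$ take uniquely determined values. The map from solutions to $\mathbf u_0$ is thus an isomorphism onto $\mathbb R^m$.

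Let $\mathbf g$ collect all the $\mathbf s_j$, together with the entries of $\mathbf u_0,\dots,\mathbf u_k$ at domain points on edges, including vertices. Let $\mathbf y_T$ collect the entries of $\mathbf u_0,\dots,\mathbf u_k$ interior to $T$. The rows of (9) belonging to $T$ have the form
$$\boldsymbol\Phi_T\mathbf y_T=\boldsymbol\Psi_T\mathbf g,$$
where the right side involves only those entries of $\mathbf g$ whose patch contains $T$.

A left null vector of $\boldsymbol\Phi_T$ gives the B-coefficients of polynomials $y_1,\dots,y_k\in\mathcal P_d$ such that
$$\sum_{j=1}^k\{\langle\nabla v_{j-1},\nabla y_j\rangle_T-\langle v_j,y_j\rangle_T\}=0\qquad\text{for all }v_0,\dots,v_k\in\mathcal B .$$
These polynomials form a chain, so they vanish by Lemma 3. Hence $\boldsymbol\Phi_T$ has full row rank.

Let $\boldsymbol\Phi_T^+=\boldsymbol\Phi_T'(\boldsymbol\Phi_T\boldsymbol\Phi_T')^{-1}$, and let the columns of $\mathbf N_T$ be an orthonormal basis of $\ker\boldsymbol\Phi_T$. The general solution of (9) is
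$$\mathbf y_T=\boldsymbol\Phi_T^+\boldsymbol\Psi_T\mathbf g+\mathbf N_T\mathbf h_T,\tag{10}$$
with $\mathbf g$ and all the $\mathbf h_T$ arbitrary. So $\mathbf z=(\mathbf g,(\mathbf h_T)_T)$ is a system of linear coordinates on the solution space. We give the entries of $\mathbf h_T$ the patch $\{T\}$.

Let $\phi_i$ be the spline with coefficient vector $\mathbf u_0$ when $\mathbf z$ is the $i$th unit vector, and let $\omega_i$ be the patch of $z_i$. The $\phi_i$ form a basis. If $T\notin\omega_i$, the coefficients of every $\mathbf u_j$ on $\partial T$ are zero, and $\mathbf y_T=\mathbf 0$ by (10). Thus $D^j\phi_i=0$ on $T$ for $0\le j\le k$.

To count the patches containing $T$, note that they belong to $3d(k+1)$ edge coefficients, at most $(3d+3)k$ entries of the $\mathbf s_j$, and $\binom{d-1}2-3dk$ entries of $\mathbf h_T$. The total is at most
$$\binom{d+2}2+3k(d+1)\le\frac43\binom{d+2}2 .$$
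This proves part (1).

By (3), the precision matrix in the new basis has entries $\tau^2\langle\phi_i,(\kappa^2+D)^\alpha\phi_l\rangle$. Expand the power, and use the symmetry and the definition of $D$. This gives the formula in part (2), and the sparsity follows from part (1). The last assertion of the theorem follows by taking $k=\lfloor\alpha/2\rfloor$ when $\alpha\ge2$, and the B-form basis when $\alpha=1$. ∎

For Proposition 1, carry out the construction after dilating $\triangle$ so that $|\triangle|=1$. Dilation only multiplies $D$ by a constant, so it preserves the support properties. Up to translation, the triangles now lie in a compact family of non-degenerate triangles determined by $\beta$. The matrix $\boldsymbol\Phi_T$ is continuous on this family and has full row rank throughout, so $\boldsymbol\Phi_T^+$ is uniformly bounded. So is $\boldsymbol\Psi_T$. The number of triangles at a vertex is also bounded.

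It follows from (10) and $\mathbf h_T=\mathbf N_T'\mathbf y_T$ that $|\mathbf z|$ is uniformly equivalent to the Euclidean norm of the whole solution of (9). That norm is equivalent to $|\mathbf u_0|$. Indeed, $\mathbf M^{-1}\mathbf K$ is bounded, and $\mathbf H$ is bounded below because it consists of injective difference matrices of bounded size, one for each domain point. Finally, $|\mathbf u_0|$ is equivalent to the $L^2$ norm of the corresponding spline.

Undoing the dilation gives the stated inequalities. The bound on the condition number follows from (3), since by the inverse inequality the spectrum of $D$ lies in $[0,c|\triangle|^{-2}]$. ∎

### A.4 Proof of Theorem 2

Any $\mathbf g\in\mathbb R^{m_0}$ is the sum of $\mathbf M_0\mathbf C\mathbf M^{-1}\mathbf C'\mathbf g$ and a vector in $\ker\mathbf C'$. These two vectors are orthogonal for the norm $|\cdot|_*$. Hence
$$\min_{\mathbf s}|\mathbf g-\mathbf H\mathbf s|_*^2=(\mathbf C'\mathbf g)'\mathbf M^{-1}(\mathbf C'\mathbf g),\tag{11}$$
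and the minimiser is unique.

Write $(\mathbf u,\mathbf v)=\mathbf u'\mathbf M\mathbf v$, with norm $\|\cdot\|$. The matrix $L=\mathbf M^{-1}\mathbf A$ is self-adjoint for this inner product, and its spectrum lies in $(0,\Lambda]$. Put $\mathbf r_j=\mathbf u_j-L\mathbf u_{j-1}$, and let $F$ denote the first line of the formula for $\mathcal E$. By (11),
$$\min_{\mathbf s_1,\dots,\mathbf s_{\alpha-1}}\mathcal E=F+\alpha\sum_{j=1}^{\alpha-1}\Lambda^{\alpha-2j}\|\mathbf r_j\|^2 .$$

Substitute $\mathbf u_i=L^i\mathbf u_0+\mathbf e_i$ into $F$, where $\mathbf e_0=\mathbf 0$ and $\mathbf e_i=\sum_{l=1}^iL^{i-l}\mathbf r_l$. The terms linear in the $\mathbf e_i$ cancel, and we obtain
$$\begin{aligned}F&=(\mathbf u_0,L^\alpha\mathbf u_0)-\sum_{i=1}^{\alpha-1}(\mathbf e_i,\mathbf r_{\alpha-i})\\&=(\mathbf u_0,L^\alpha\mathbf u_0)-\sum_{j,l\ge1,\ j+l\le\alpha}(\mathbf r_l,L^{\alpha-j-l}\mathbf r_j).\end{aligned}$$
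The absolute value of the last sum is at most
$$\Big(\sum_{j=1}^{\alpha-1}\Lambda^{\alpha/2-j}\|\mathbf r_j\|\Big)^2\le(\alpha-1)\sum_{j=1}^{\alpha-1}\Lambda^{\alpha-2j}\|\mathbf r_j\|^2 .$$
Consequently
$$\mathcal E\ge\tau^{-2}\mathbf u_0'\mathbf Q_\alpha\mathbf u_0+\sum_{j=1}^{\alpha-1}\Lambda^{\alpha-2j}\|\mathbf r_j\|^2,$$
with equality when all $\mathbf r_j=\mathbf 0$ and the $\mathbf s_j$ are the minimisers. Since $\mathbf H$ is injective, $\mathcal E$ is positive definite. The minimum of $\tau^2\mathcal E$ for fixed $\mathbf u_0$ is $\mathbf u_0'\mathbf Q_\alpha\mathbf u_0$, so the marginal precision of $\mathbf u_0$ is $\mathbf Q_\alpha$.

The form $\mathcal E$ is a sum over triangles, and the term for $T$ involves only variables whose patch contains $T$. Integrating out variables with patch $\{T\}$ preserves this property. We attach $\psi_\xi$ to the entries of $\mathbf u_0$, and the zero spline to all other variables. There are $m+(\alpha-1)m_0$ variables initially. We remove $(\alpha-1)\binom{d-1}2n_\triangle$ of them, which leaves $m+3d(\alpha-1)n_\triangle$.

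The statement about the simpler form follows directly from (11) with $\mathbf g=\mathbf A_0\mathbf C\mathbf u_0$. ∎

### A.5 Proof of Theorem 3

Divide each cell $[(i-1)\epsilon,i\epsilon]\times[0,1]$ by its diagonal of positive slope. Consider polynomials $u(\mu)$ of degree less than $\alpha$ whose coefficients are complex splines on cells $1,\dots,n$. Let $\mathcal X_n$ be the space of those that satisfy
$$\langle\nabla u(\mu),\nabla v\rangle=\mu\langle u(\mu),v\rangle\tag{12}$$
for all $\mu$ and all splines $v$ vanishing on the two end edges. In this proof the pairings are extended bilinearly. We first show that $\mathcal X_n=\{0\}$ for suitable $\epsilon$ and $n$, using a Floquet argument (Kuchment, 1993).

*Step 1: unique continuation.* Number the triangles $T_1,\dots,T_{2n}$ from left to right. Suppose that $u\in\mathcal X_n$ vanishes on $T_1,\dots,T_{i-1}$, where $i\ge3$. Let $e_c$ be the edge that $T_i$ shares with $T_{i+1}$, or the right end edge if $i=2n$.

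Test (12) with the $\psi_\xi$ for $\xi\in T_i\setminus e_c$. If $u|_{T_i}\ne0$, its leading coefficient in $\mu$ is orthogonal to $b_c\mathcal P_{d-1}$. That coefficient also vanishes on the edge shared with $T_{i-1}$, which passes through $\mathbf v_c$. This contradicts Lemma 1(a), applied to its real and imaginary parts.

So an element of $\mathcal X_n$ is determined by its restriction to the first cell. By symmetry under a half turn, it is also determined by its restriction to the last cell.

*Step 2: a constant multiplier.* Suppose that no $\mathcal X_n$ is zero. Their restrictions to the first cell form a decreasing sequence of non-zero finite-dimensional spaces, so their intersection is non-zero. By Step 1, the solutions on the half-infinite strip then form a non-zero finite-dimensional space. Translation by one cell maps this space to itself, and is injective by Step 1. It therefore has an eigenvector with eigenvalue $\zeta_0\ne0$.

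Let $V_\zeta$ be the splines on one cell whose right trace is $\zeta$ times their left trace. Let $\mathbf W(\zeta,\mu)$ be the matrix of $\langle\nabla u,\nabla v\rangle-\mu\langle u,v\rangle$ on $V_\zeta\times V_{1/\zeta}$ in the B-form bases. The eigenvector gives
$$\det\mathbf W(\zeta_0,\mu)=0\qquad\text{for all }\mu.$$
Only $d+1$ columns of $\mathbf W$ involve $\zeta$, and only $d+1$ rows involve $1/\zeta$, in both cases affinely. Hence $\zeta^{d+1}\det\mathbf W(\zeta,\mu)$ is a polynomial in $\zeta$ of degree at most $2d+2$.

*Step 3: counting zeros.* For $\zeta=e^{\mathrm i\theta}$, the matrix $\mathbf W$ is a Hermitian pencil with positive definite mass matrix. In particular $|\zeta_0|\ne1$. The eigenvalues $\mu_1(\theta)\le\mu_2(\theta)\le\cdots$ of this pencil are continuous in $\theta$.

The polynomials of degree at most $d$ in the vertical coordinate belong to $V_1$. So $\mu_{d+1}(0)\le c_d$, with $c_d$ independent of $\epsilon$. Wirtinger's inequality for antiperiodic functions gives $\mu_1(\pm\pi)\ge\pi^2/\epsilon^2$. Choose $\epsilon$ and $\mu_*$ such that $c_d<\mu_*<\pi^2/\epsilon^2$.

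Each of $\mu_1,\dots,\mu_{d+1}$ takes the value $\mu_*$ in $(0,\pi)$ and again in $(-\pi,0)$. The order of a zero of a determinant is at least the nullity of the matrix. Thus $\det\mathbf W(\cdot,\mu_*)$ has at least $2d+2$ zeros on the unit circle, counted with multiplicity. It also vanishes at $\zeta_0$, but not at $-1$. This contradicts the degree bound in Step 2.

Hence $\mathcal X_n=\{0\}$ for some $n$, and by Step 1 we may take $n\ge2$. This says that a matrix whose entries are Laurent polynomials in $\epsilon$ has full column rank. For this $n$ it therefore holds for all but finitely many $\epsilon>0$, including values arbitrarily close to $1$.

*Step 4: rank of the cross-covariance.* For such $n$ and $\epsilon$, take $\Omega=[-n\epsilon,n\epsilon]\times[0,1]$ and $\Gamma=\{0\}\times[0,1]$. Let $\boldsymbol\Sigma$ be the cross-covariance between the B-coefficients of $x_\triangle$ on the two closed halves. By (2), $\tau^2\mathbf Q_\alpha^{-1}$ is the coefficient of $s^{\alpha-1}$ in $(\mathbf A-s\mathbf M)^{-1}$.

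By block elimination, the corresponding block of $(\mathbf A-s\mathbf M)^{-1}$ is
$$\mathbf U_-(s)\mathbf S(s)^{-1}\mathbf U_+(s)' .$$
Here $\mathbf S(s)$ is the Schur complement on the $d+1$ domain points of $\Gamma$. The matrix $\mathbf U_\pm(s)$ extends coefficients on $\Gamma$ to one closed half, so that the rows of $\mathbf A-s\mathbf M$ at the other points of that half give zero.

Let $\mathbf U_{\pm,i}$ denote Taylor coefficients at $s=0$, and put $\widehat{\mathbf U}_\pm=(\mathbf U_{\pm,0},\dots,\mathbf U_{\pm,\alpha-1})$. Then
$$\tau^2\boldsymbol\Sigma=\widehat{\mathbf U}_-\widehat{\mathbf S}\,\widehat{\mathbf U}_+',$$
where $\widehat{\mathbf S}$ is block anti-triangular with $\mathbf S(0)^{-1}$ on its anti-diagonal. It is therefore invertible.

Suppose that $\sum_{i=0}^{\alpha-1}\mathbf U_{+,i}\mathbf c_{\alpha-1-i}=\mathbf 0$, and write
$$\mathbf U_+(s)\sum_{j<\alpha}s^j\mathbf c_j=\sum_js^j\mathbf u_j.$$
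Then $\mathbf u_{\alpha-1}=\mathbf 0$. So the truncated sum $\sum_{j<\alpha}s^j\mathbf u_j$ satisfies (12) exactly, with $\mu=s-\kappa^2$. It belongs to $\mathcal X_n$ and is therefore zero. Its restriction to $\Gamma$ is $\sum_js^j\mathbf c_j$, so every $\mathbf c_j=\mathbf 0$.

Thus $\widehat{\mathbf U}_+$ is injective, and by symmetry so is $\widehat{\mathbf U}_-$. We conclude that
$$\operatorname{rank}\boldsymbol\Sigma=\alpha(d+1).$$

*Step 5: conclusion.* In a nearest neighbour representation, let $I$ index the patches that contain triangles from both halves. Every other patch lies in one half, and $\widehat{\mathbf Q}$ has no non-zero entries between these two groups. The fields on the two closed halves are therefore conditionally independent given $\mathbf z_I$. It follows that $\operatorname{rank}\boldsymbol\Sigma\le|I|$, which proves part (1).

If the size is $m$, the $\phi_i$ are linearly independent. For $i\in I$, the common vertex of $\omega_i$ is an endpoint of $\Gamma$, so $\phi_i$ vanishes outside the two cells adjacent to $\Gamma$. The splines with this property form a space of dimension $(2d-1)(d+1)$. Hence $\alpha\le2d-1$, which proves part (2). ∎

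### A.6 Proof of Proposition 2

Let $\|v\|_a^2=\kappa^2\|v\|_{L^2}^2+\|\nabla v\|_{L^2}^2$, and let $g$ be the projection of $f$ onto $S_d^0(\triangle)$ in this norm. Since $f$ is smooth, interpolation gives $\|f-g\|_a=O(|\triangle|^d)$.

(1) Let $\Pi$ be the $L^2$ projection onto $S_d^0(\triangle)$, and put $G=(\kappa^2+D)^{-1}\Pi$. This operator is self-adjoint on $L^2(\Omega)$, with spectrum in $[0,\kappa^{-2}]$. We have $Gf=g/\lambda$ and $\operatorname{Var}\langle x_\triangle,f\rangle=\langle G^\alpha f,f\rangle$. Moreover,
$$\langle(G-\lambda^{-1})f,f\rangle=-\lambda^{-2}\|f-g\|_a^2,\qquad \|(G-\lambda^{-1})f\|_{L^2}^2=\lambda^{-2}\|f-g\|_{L^2}^2 .$$
Expand $t^\alpha$ about $\lambda^{-1}$ with a quadratic remainder, and apply the spectral theorem. This gives $\delta=O(\|f-g\|_a^2)=O(|\triangle|^{2d})$.

(2) Let $\mathbf g=(g_\xi)$ be the coefficient vector of $g$. The lumped variance exceeds the Galerkin variance by
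$$\lambda^{-2}\mathbf g'(\tilde{\mathbf M}-\mathbf M)\mathbf g=\frac1{2\lambda^2}\sum_T\sum_{\xi,\xi'\in T}(\mathbf M_T)_{\xi\xi'}(g_\xi-g_{\xi'})^2 .$$
Each entry of $\mathbf M_T$ is a fixed positive multiple of the area of $T$. So the form on $T$ vanishes only on constants, and by scaling it is at least $c|\triangle|^2\|\nabla g\|_{L^2(T)}^2$. Since $\|\nabla g\|_{L^2}^2\to\mu>0$ and $2d>2$, the claim follows from part (1).

(3) The least squares variance is the maximum of $\langle v,f\rangle^2/(\mathbf v'\mathbf Q_2^{LS}\mathbf v)$ over non-zero splines $v$ with coefficient vector $\mathbf v$. Take $v$ to be the piecewise linear interpolant of $f$. Then $\mathbf v'\mathbf R\mathbf v=0$, and the quotient tends to
$$(\kappa^4+2\kappa^2\mu)^{-1}=(\lambda^2-\mu^2)^{-1}.\qquad∎$$
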